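# Two Self-Funded Members Can Reach First-Best Welfare Without Verification: Sharp Accuracy Thresholds for Gaussian Evidence

Claude

*Autonomous unpublished manuscript*

**Abstract**—In decentralized Information Elicitation Without Verification (IEWV), the members who solve a task also fund its rewards. Chen, Huang, and Huang compared three ways for two members to divide an incentive pool, and the best of the three must observe effort. We ask how far two members can go when effort, evidence, and ground truth are all hidden. The task is binary with a uniform prior, the parameters are commonly known, and efforts are chosen once at a common linear cost. We allow graded effort and reports of confidence. For Gaussian evidence, we find two sharp thresholds on the socially efficient accuracy, approximately 84.98% and 97.12%. At or below the first, no self-funded mechanism has a first-best equilibrium, even with a mediator. At or above the second, a budget-balanced pool with one round of reports has one for all positive valuations. Between them, the first best is attainable exactly when the valuations are sufficiently unequal. For equal valuations, we also determine the optimal budget-balanced welfare and accuracy. Finally, an efficient accuracy of 99% suffices for every combination of Gaussian evidence and symmetric Poisson clues.

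## I. Introduction

### A. Motivations

Two people who share the benefit of a correct answer each prefer that the other do the research. If nobody can check the answer and no sponsor pays for it, any additional incentive must come from transfers between them.

Chen, Huang, and Huang [1] modeled this as a two-stage game. Members first contribute to a pool and then choose whether to exert effort. For sufficiently heterogeneous valuations, they found that Shapley Value (SV) allocation does at least as well as Output Agreement (OA) and Equal Allocation (EA). However, SV observes effort, OA discards money after a disagreement, and EA creates no incentive. The journal version [2] studies EA and OA with two and with more members.

Two is a difficult team size. Peer prediction can balance its budget with three or more reporters, because a third reporter can finance the score of the other two [3]. With two members, the person who pays a score also supplies its reference answer, so she gains by corrupting that answer. Work on informed committees studies other instruments, such as the decision procedure [4], [5] or an external reward budget [6].

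The closest general theory concerns partnerships. Holmström [7] showed that balanced sharing of a smooth deterministic output cannot induce efficient effort. Legros and Matsushima [8] characterized efficiency in finite partnerships with random output, and Rahman and Obara [9] treated approximate efficiency with a mediator. The obstruction in these works is a deviation that cannot be attributed to a particular partner. We use that idea. The difficulty here is that a member can change her effort and then fabricate any report, so one must find the most profitable unattributable deviation in an infinite-dimensional set.

**Key Question 1.** *Which efforts can two members sustain with a balanced pool that depends only on their reports?*

**Key Question 2.** *When can such a pool attain first-best welfare, and what is the best performance otherwise?*

### B. Key Contributions

- *Exact characterization.* For two informed members, implementation by a balanced pool with one round of truthful reports reduces to two single-member scoring problems joined by one scalar equation (Theorem 1).
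- *Lower bound for all balanced mechanisms.* For Gaussian evidence, one inequality constrains every equilibrium, allowing mixed strategies, secret recommendations, and arbitrary communication and aggregation (Theorem 2).
- *Sharp thresholds.* For Gaussian evidence, we determine exactly when the first best is attainable (Theorem 3). With a common valuation $V$ and unit cost $c$, we find the optimal balanced mechanism at every cost. As $V/c$ grows, its least possible error is of order $(c/V)^2\sqrt{\ln(V/c)}$, compared with $2c/V$ in the equilibrium without a pool (Theorem 4).
- *Other evidence.* An efficient accuracy of 99% suffices for all combinations of Gaussian evidence and symmetric Poisson clues (Theorem 5). For any repeatable finite inspection with full support, sufficiently high stakes suffice (Theorem 6).

The positive results enlarge the model of [1]. Effort is graded, votes are weighted by reported confidence, and a lone contribution is refunded. Corollary 1 shows that, in the original model, a balanced pool that does not observe effort can make both members work at only half of the efficient range of costs. Our constructions give existence of the stated equilibrium, not uniqueness.

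Section II gives the model and Section III analyzes equilibria. Section IV compares performance, Section V gives examples, and Section VI concludes.

## II. Model

### A. Members' Decisions and Payoffs

*1) Task and Members:* The ground truth $x$ is uniform on $\{1,-1\}$. Members $H$ and $L$ value a correct team solution $x_T$ at $V_H\ge V_L>0$. Write $W=V_H+V_L$. All parameters are commonly known.

*2) Effort and Evidence:* Member $m$ chooses effort $e_m\ge0$ at cost $ce_m$, where $c>0$. The members' evidence is independent given $x$ and the efforts. We identify a member's evidence with her posterior mean $s_m\in[-1,1]$ of $x$.

Let $\mu_e$ be the unconditional law of this posterior mean at effort $e$. It has mean zero, and by Bayes' rule the law given $x$ is
$$(1+xs)\,\mu_e(ds).\tag{1}$$
The best accuracy obtainable from this evidence is $\frac12+G(e)$, where $G(e)=\frac12\int|s|\,d\mu_e$. We consider four technologies.

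- *Single inspection* [1]. Here $e\in\{0,1\}$, and effort yields a vote that is correct with probability $a>1/2$.
- *Repeated inspection.* The integer $e$ counts conditionally i.i.d. informative inspections. An inspection has finitely many outcomes, each possible under both values of $x$.
- *Gaussian evidence.* Effort $e\in[0,\infty)$ yields $y\sim N(xe,e)$. Thus $s=\tanh y$ and $G(e)=\Phi(\sqrt e)-\frac12$. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density.
- *Divisible evidence.* Fix $\sigma\ge0$ and a finite measure $\nu$ on $(\frac12,1]$, not both zero. Effort $e\in[0,\infty)$ yields an $N(x\sigma e,\sigma e)$ observation and an independent Poisson process of clues with intensity $e\,\nu(da)$. Each clue shows its reliability $a$ and a vote that is correct with probability $a$.

The last three technologies are *additive*: the pooled evidence is equivalent to that from effort $e_H+e_L$.

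*3) Payoffs:* Let $t_m$ be member $m$'s receipts from the pool minus her contribution. Her payoff is
$$U_m=V_mP_T+\mathbb E[t_m-ce_m],\qquad P_T=\Pr(x_T=x).$$
Social welfare is $U_H+U_L$. For an additive technology, the *first-best welfare* is
$$\max_\tau\ W\big(\tfrac12+G(\tau)\big)-c\tau.$$
Let $\tau^*$ be a maximizer, and call $P^*=\frac12+G(\tau^*)$ the *efficient accuracy*. If effort were verifiable, the members could attain this benchmark by sharing its cost in proportion to their valuations.

### B. Two-Stage Game Formulation

In Stage I, members contribute. They may also communicate and receive private recommendations. In Stage II, they choose efforts simultaneously and privately, see their evidence, and exchange messages under any protocol.

The mechanism then selects $x_T$ and bounded transfers. It observes neither $x$, nor effort, nor evidence. It is *budget balanced* (BB) if $t_H+t_L=0$ always, and *weakly BB* if $t_H+t_L\le0$ always. Our impossibility results cover all Nash equilibria, including mixed ones.

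### C. Incentive Allocation Mechanisms

Our constructions use a much smaller class. In a *direct mechanism*, members simultaneously report $r_H,r_L\in[-1,1]$. The team solution has mean $f(r_H,r_L)$, and $t_H=-t_L=t(r_H,r_L)$ is bounded. The mechanism *implements* $(e_H,e_L)$ if these efforts and truthful reports form an equilibrium against joint deviations in effort and reporting.

The *weighted majority rule* is $f=\operatorname{sgn}(r_H+r_L)$, with a fair coin at a tie. By (1), it maximizes accuracy under truthful reports.

For an additive technology, this rule with no transfers has the following *no-pool equilibrium*. Member $H$ chooses a maximizer $\tau^N$ of $V_HG(\tau)-c\tau$, member $L$ chooses zero, and both report truthfully. Member $L$ does not deviate because $V_L\le V_H$.

**Lemma 1 (Voluntary Contribution).** *For an additive technology, suppose a direct mechanism implements efforts whose welfare is at least the no-pool welfare. Then, for some $D$, the same efforts and welfare arise in a two-stage equilibrium with voluntary contributions in $\{0,D\}$.*

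*Proof.* Add a constant to $t$ so that both members get at least their no-pool payoffs, and take $D>\sup|t|$. If both contribute, run the mechanism and allocate $D+t$ to $H$ and $D-t$ to $L$. Otherwise, refund any contribution and play the no-pool equilibrium. Neither member gains by withholding. ∎

The refund device comes from provision-point mechanisms [10]. By Lemma 1, it suffices to construct Stage II.

## III. Equilibrium Analysis

### A. Equilibrium under an Arbitrary Mechanism

Fix an equilibrium. Let $\rho$ collect the Stage I history and all random seeds. It is independent of $x$ and determines the efforts. The expected team solution $f$ and the transfers are functions of $(\rho,s_H,s_L)$.

Let $Q$ be the law that draws $\rho$ as in equilibrium and then draws $s_H\sim\mu_{e_H}$ and $s_L\sim\mu_{e_L}$ *independently*. Define
$$\alpha_m=\tfrac12\mathbb E_Q[s_mf],\qquad \beta_m=\mathbb E_Q[s_Hs_Lt_m],\qquad K=V_H\alpha_H+V_L\alpha_L.$$
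Budget balance gives $\beta_H+\beta_L=0$.

A *$\lambda$-dilution* of effort $e$ is a random variable whose law given $x$ is $(1+\lambda xs)\mu_e(ds)$. It has the same marginal law as real evidence but is less correlated with the truth.

**Lemma 2 (Loss from Dilution).** *We have $P_T=\frac12+\alpha_H+\alpha_L$. If member $m$ follows her strategy using a $\lambda$-dilution in place of her evidence, her payoff before effort costs falls by $(1-\lambda)(V_m\alpha_m+\beta_m)$.*

*Proof.* With dilutions $\lambda_H,\lambda_L$, the density of $(\rho,s_H,s_L)$ given $x$, relative to $Q$, is $(1+\lambda_Hxs_H)(1+\lambda_Lxs_L)$. Averaging $(1+xf)/2$ and $t_m$ gives
$$P_T=\tfrac12+\lambda_H\alpha_H+\lambda_L\alpha_L,\qquad \mathbb E[t_m]=\mathbb E_Q[t_m]+\lambda_H\lambda_L\beta_m.\tag{2}$$
Both claims follow. ∎

Transfers see only the product $\lambda_H\lambda_L$. A balanced pool can therefore move deterrence against dilution from one member to the other, but the total is always $K$.

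**Corollary 1 (Single Inspection).** *In the model of [1], let members vote before exchanging any evidence, and aggregate by simple majority. Put $c_m=(2a-1)V_m/4$. Some BB mechanism makes both members work in Stage II if and only if $c\le(c_H+c_L)/2$. If $c>c_H$, nobody works under any BB mechanism.*

*Proof.* Here $f$ is the average of the two votes, so $V_m\alpha_m\le c_m\Pr(e_m=1)$. A $0$-dilution needs no effort. Adding the two incentive constraints from Lemma 2 gives
$$\sum_m(c_m-c)\Pr(e_m=1)\ge0,$$
which proves both negative claims.

Conversely, for votes $x_H,x_L$, take $t=-\frac{c_H-c_L}{2(2a-1)^2}x_Hx_L$. Against a working, truthful partner, truthful voting is optimal and effort gains $(c_H+c_L)/2$. ∎

Under simple majority, effort by both members is efficient up to $c=c_H+c_L$, which is twice this limit. The corollary also shows that the SV equilibrium of [1] with effort at $c>c_H$ relies on observing effort.

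### B. Equilibrium under Direct Mechanisms

We compare the team with a hypothetical sponsor who sees $x$. A *verified score* is a bounded function $S(r,x)$. It *induces* $e$ if effort $e$ with truthful reporting maximizes expected score minus effort cost.

The *power* $\pi(S)$ of a score at effort $e$ is the expected score lost by reporting a $0$-dilution. Writing $S=h(r)+xg(r)$, we have $\pi(S)=\int s\,g(s)\,d\mu_e$.

**Theorem 1 (Implementable Efforts).** *Fix efforts $e_H,e_L>0$ and an aggregation rule $f$. Some direct mechanism with rule $f$ implements these efforts if and only if there are verified scores $S_m$ inducing $e_m$ such that*
$$\pi(S_H)+\pi(S_L)=K.\tag{3}$$

*Proof.* Let $F_m(r,x)$ be the probability of a correct team solution when the truth is $x$, member $m$ reports $r$, and her partner behaves as prescribed. By (2), $\pi(F_m)=\alpha_m$.

Given an implementing mechanism, the score $S_m=V_mF_m+\mathbb E[t_m\mid r_m,x]$ induces $e_m$ and has power $V_m\alpha_m+\beta_m$. These powers sum to $K$.

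Conversely, suppose (3) holds. Decompose
$$S_m-V_mF_m=h_m(r)+xg_m(r)+k_mx,\qquad \int g_m\,d\mu_{e_m}=0,$$
where $k_m$ is a constant. Set
$$\gamma_m=\int s\,g_m(s)\,d\mu_{e_m}=\pi(S_m)-V_m\alpha_m,\qquad \xi_m(r)=\frac{r}{\int s^2\,d\mu_{e_m}}.$$
Then $\gamma_H+\gamma_L=0$. By (1),
$$\mathbb E[\xi_m(s_m)\mid x]=x,\qquad \mathbb E[g_m(s_m)\mid x]=\gamma_mx.$$
Evaluating each function at its own member's report, define the bounded transfer
$$t=h_H-h_L+g_H\xi_L-g_L\xi_H-\gamma_H\xi_H\xi_L.\tag{4}$$
Against a partner who behaves as prescribed,
$$\begin{aligned}
\mathbb E[t\mid r_H,x]&=h_H+xg_H-(\gamma_L+\gamma_H)x\xi_H-\mathbb E[h_L\mid x],\\
\mathbb E[-t\mid r_L,x]&=h_L+xg_L-(\gamma_H-\gamma_H)x\xi_L-\mathbb E[h_H\mid x].
\end{aligned}$$
The third term vanishes in both lines. Member $m$ therefore faces $S_m$ plus a function of $x$ alone, and her prescribed behavior is optimal. ∎

Formula (4) uses an unbiased substitute for the truth, as in surrogate scoring rules [11], and differences of scores, as in competitive scoring [12]. Condition (3) removes each member's gain from corrupting her partner's reference.

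When $G$ is concave and has a positive derivative on $(0,\infty)$, define
$$R(e)=G(e)/G'(e),\qquad R(0)=0.$$

**Corollary 2 (Sufficient Condition).** *Consider an additive technology with weighted majority. Let $e_H,e_L>0$, and suppose their sum maximizes $wG(\tau)-c\tau$ for some $w\ge V_H$. These efforts are implementable if they are induced by verified scores of total power at most $K$. In particular, when $R$ is defined, it suffices that*
$$c\,[R(e_H)+R(e_L)]\le K.\tag{5}$$

*Proof.* Under $Q$, the variables $s_H,s_L$ are independent with mean zero, and $f$ is nondecreasing in each. Hence $\alpha_H,\alpha_L\ge0$.

The Groves-type score $wF_m$ [13] induces $e_m$, because its best expected value at effort $e$ is $w(\frac12+G(e+e_{-m}))$. These two scores have total power $w(\alpha_H+\alpha_L)\ge K$. A convex combination of scores inducing $e_m$ also induces $e_m$, and power is linear. Some mixture with the given scores therefore satisfies (3).

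For the last claim, use the bonus
$$S_m(r,x)=\frac{c}{G'(e_m)}\cdot\frac{1+x\operatorname{sgn}r}{2}.$$
It induces $e_m$ by concavity of $G$, and its power is $cR(e_m)$. ∎

### C. Equilibrium under Gaussian Evidence

We now show that (5) is also necessary for Gaussian evidence. The main step is to fabricate a dilution with as little effort as possible.

**Lemma 3 (Cheapest Dilution).** *For Gaussian evidence and $0<e'<e$, effort $e'$ suffices to generate a $\lambda$-dilution of effort $e$ with $\lambda=G(e')/G(e)$.*

No smaller effort suffices, since the sign of that dilution has accuracy $\frac12+\lambda G(e)$.

*Proof.* Write $s_e$ for the posterior mean at effort $e$. For $k=\tanh b$, define
$$C(e,k)=\mathbb E(s_e-k)^+,\qquad M(e,k)=\mathbb E[s_e\mathbf 1\{s_e>k\}].$$
With $d_\pm=\pm\sqrt e-b/\sqrt e$, we have
$$C=\tfrac12[(1-k)\Phi(d_+)-(1+k)\Phi(d_-)],\qquad M=\tfrac12[\Phi(d_+)-\Phi(d_-)].$$
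Both $(1-k)\varphi(d_+)$ and $(1+k)\varphi(d_-)$ equal $\exp(-e/2)\varphi(b/\sqrt e)/\cosh b$. It follows that
$$\partial_eC=\frac{\exp(-e/2)\,\varphi(b/\sqrt e)}{2\sqrt e\,\cosh b}.$$
Expanding the normal density in $M$ gives
$$M=\varphi(b/\sqrt e)\int_0^{\sqrt e}\exp(-v^2/2)\cosh(bv/\sqrt e)\,dv.$$
Since $\cosh\ge1$,
$$\frac{\partial_eC}{M}\le\frac{\exp(-e/2)}{2\sqrt e\int_0^{\sqrt e}\exp(-v^2/2)\,dv}=\frac{G'(e)}{G(e)}.\tag{6}$$

Fix $\ell\in\mathbb R$ and put $k=\ell G(e)$. When $|k|<1$, the identities $\partial_kC=-\Pr(s_e>k)$ and $M=C+k\Pr(s_e>k)$ give
$$\frac{d}{de}\,\mathbb E\Big(\frac{s_e}{G(e)}-\ell\Big)^+=\frac1{G(e)}\Big(\partial_eC-\frac{G'(e)}{G(e)}M\Big),$$
which is nonpositive by (6). When $|k|\ge1$, the expectation is the constant $(-\ell)^+$. By continuity, it is nonincreasing in $e$ throughout. All the means are zero, so $\lambda s_e$ is below $s_{e'}$ in convex order.

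Strassen's theorem states that integrable laws in convex order admit a martingale coupling. If the laws depend measurably on a parameter, so can the coupling [14]. There is thus a coupling of $\tilde s\sim\mu_e$ and $s_{e'}$, measurable in the efforts, with $\mathbb E[s_{e'}\mid\tilde s]=\lambda\tilde s$.

After observing $s_{e'}$, the member draws $\tilde s$ from its conditional law, using fresh randomness. Then $\mathbb E[x\mid\tilde s]=\lambda\tilde s$, so $\tilde s$ is a $\lambda$-dilution by Bayes' rule. ∎

**Theorem 2 (Bound for All Mechanisms).** *For Gaussian evidence, every equilibrium of every BB mechanism satisfies*
$$c\,\mathbb E[R(e_H)+R(e_L)]\le K.\tag{7}$$
*The same holds for any equilibrium of a weakly BB mechanism in which $\mathbb E[t_H+t_L]=0$.*

*Proof.* Fix $\lambda\in(0,1)$. Whenever member $m$ would exert $e_m>0$, she can exert $G^{-1}(\lambda G(e_m))$ and apply Lemma 3. This is unprofitable, so Lemma 2 gives
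$$c\,\mathbb E\left[\frac{e_m-G^{-1}(\lambda G(e_m))}{1-\lambda}\right]\le V_m\alpha_m+\beta_m.$$
The integrand is nonnegative and tends to $R(e_m)$ as $\lambda\uparrow1$. Apply Fatou's lemma, add over $m$, and use $\beta_H+\beta_L=0$.

In the weakly BB case, $t_H+t_L=0$ almost surely in equilibrium. The equilibrium law has density $1+s_Hs_L>0$ relative to $Q$, so again $\beta_H+\beta_L=0$. ∎

## IV. Mechanism Performance Comparison

### A. Comparison with the First Best

For Gaussian evidence, the standard series for the normal integral gives
$$R(e)=2\sum_{j\ge0}\frac{e^{j+1}}{(2j+1)!!}=2e+\frac{2e^2}{3}+\frac{2e^3}{15}+\cdots.\tag{8}$$
Define $\tau_{\rm low},\tau_{\rm high}>0$ by
$$R'(\tau_{\rm low})=4,\qquad \sum_{j\ge2}\frac{(1-2^{1-j})\,\tau_{\rm high}^j}{(2j+1)!!}=1.$$
Both left sides are strictly increasing, so the roots are unique. By (8), for $\tau>0$,
$$R(\tau)\ge4R(\tau/2)\iff\tau\ge\tau_{\rm high}.\tag{9}$$
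Numerically, $\tau_{\rm low}\approx1.0725$ and $\tau_{\rm high}\approx3.6053$. The corresponding accuracies are
$$P_{\rm low}=\Phi(\sqrt{\tau_{\rm low}})\approx0.8498,\qquad P_{\rm high}=\Phi(\sqrt{\tau_{\rm high}})\approx0.9712.$$

Measure heterogeneity by $\eta=(V_H-V_L)/W\in[0,1)$. With $\tau=\tau^*$, define for $u\in[-1,1]$
$$J(u)=R\Big(\frac{\tau(1+u)}2\Big)+R\Big(\frac{\tau(1-u)}2\Big)-\frac{R(\tau)}2,\qquad I(u)=\tau\int_0^u\exp\Big(\frac{\tau(1-v^2)}2\Big)dv.$$

**Theorem 3 (Sharp Thresholds).** *For Gaussian evidence, call the first best attainable if some weakly BB mechanism has an equilibrium with first-best welfare.*

1. *If $P^*\le P_{\rm low}$, it is not attainable.*
2. *If $P_{\rm low}<P^*<P_{\rm high}$, it is attainable if and only if $\eta\ge\eta^*$, where $\eta^*=\min_{0<u\le1}J(u)/I(u)$ lies in $(0,1)$.*
3. *If $P^*\ge P_{\rm high}$, it is attainable.*

*Whenever it is attainable, a voluntarily funded BB direct mechanism attains it.*

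*Proof.* Since $G$ is strictly concave and $G'(0+)=\infty$, the efficient effort $\tau$ is unique and satisfies $c=WG'(\tau)$.

Consider weighted majority with $e_H=\tau(1+u)/2$ and $e_L=\tau(1-u)/2$. Then $x_T=\operatorname{sgn}(y_H+y_L)$ and $\alpha_H+\alpha_L=G(\tau)$. Negating $y_L$ corresponds to $\lambda_L=-1$ in (2), which gives
$$\alpha_H-\alpha_L=\Pr\big(x(y_H-y_L)>0\big)-\tfrac12=\Phi(u\sqrt\tau)-\tfrac12.$$
Using $G'(\tau)=\varphi(\sqrt\tau)/(2\sqrt\tau)$, we obtain $K/c=R(\tau)/2+\eta I(u)$. Condition (5) therefore reads
$$J(u)\le\eta I(u).\tag{10}$$

We claim that the first best is attainable exactly when (10) holds for some $u\in[0,1)$. A first-best equilibrium must discard no money, have $e_H+e_L=\tau$ almost surely, and select the Bayes-optimal answer almost surely. Theorem 2 then says that (10) holds on average over its random split $u$, and hence for some $u$.

Since $J$ is even and $I$ is odd and increasing, we may take $u\ge0$. We cannot have $u=1$, because $J(1)=I(1)=R(\tau)/2$ and $\eta<1$. Conversely, if (10) holds for some $u\in[0,1)$, apply Corollary 2 with $w=W$ and then Lemma 1. This proves the claim.

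On $[0,1]$, the function $J$ is increasing and strictly convex, and $I$ is concave. Moreover,
$$(J-I)(1)=0,\qquad (J-I)'(1)=\tfrac\tau2\big(R'(\tau)-4\big).$$

If $\tau\le\tau_{\rm low}$, strict convexity gives $J>I\ge\eta I$ on $[0,1)$, so (10) fails.

If $\tau\ge\tau_{\rm high}$, then $J(0)\le0$ by (9), so $u=0$ works.

Between the thresholds, $J(0)>0$. Thus $J/I$ is positive on $(0,1]$ and diverges at zero, so its minimum exists and is positive. The minimum is below one because $(J-I)'(1)>0$. ∎

The intuition is as follows. An honest reduction in effort does little harm to an accurate team, because the partner's evidence usually corrects a doubtful report. A deviation that escapes attribution must also corrupt confident reports, which the partner rarely overrules. At high accuracy, the members' own valuations are enough to deter it.

### B. Optimal Performance under Equal Valuations

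Let $V_H=V_L=V$. Since $R$ is convex and $G$ is concave, $R(\tau/2)/G(\tau)$ increases strictly from $0$ to $\infty$. Let $\tau^{\max}$ be the unique positive root of
$$2cR(\tau/2)=VG(\tau).$$

**Theorem 4 (Optimal Accuracy and Welfare).** *For Gaussian evidence and equal valuations, the following hold over all equilibria of all BB mechanisms.*

1. *The highest accuracy is $\frac12+G(\tau^{\max})$.*
2. *The highest welfare is $V+2VG(\hat\tau)-c\hat\tau$, where $\hat\tau=\min\{\tau^*,\tau^{\max}\}$. It strictly exceeds the no-pool welfare.*
3. *As $V/c\to\infty$, the no-pool, first-best, and least attainable errors are respectively asymptotic to*
$$\frac{2c}V,\qquad\frac cV,\qquad16\sqrt{2\pi\ln(V/c)}\,\Big(\frac cV\Big)^2.$$

*Direct mechanisms attain both optima. The welfare optimum is funded as in Lemma 1. The accuracy optimum is voluntarily funded if a refusal to contribute leads to a random team solution.*

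*Proof.* Let $\bar\tau=\mathbb E[e_H+e_L]$. Theorem 2 and Jensen's inequality give
$$2cR(\bar\tau/2)\le K=V(P_T-\tfrac12)\le VG(\bar\tau).$$
Hence $\bar\tau\le\tau^{\max}$, which yields both upper bounds.

The no-pool effort satisfies $VG(\tau^N)=cR(\tau^N)>2cR(\tau^N/2)$. Therefore $\tau^N<\tau^{\max}$, and also $\tau^N<\tau^*$. For any $\tau\in[\tau^N,\tau^{\max}]$, the equal split satisfies (5). Corollary 2 implements it with $w=c/G'(\tau)\ge V$. This proves parts 1 and 2.

At $\tau^{\max}$, (8) gives $VG(\tau^{\max})\ge2c\tau^{\max}$. Welfare thus exceeds the value $V$ of a random solution, and the proof of Lemma 1 applies with that fallback.

For part 3, the normal tail estimate gives $\frac12-G(\tau)\sim2G'(\tau)$. The first two errors follow from $G'(\tau^N)=c/V$ and $G'(\tau^*)=c/(2V)$. At $\tau=\tau^{\max}$, we have $G'(\tau/2)\sim2c/V$, so $\tau\sim4\ln(V/c)$. The identity $G'(\tau)=\sqrt{2\pi\tau}\,G'(\tau/2)^2$ gives the third. ∎

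### C. Performance beyond Gaussian Evidence

The next threshold is independent of the valuations, the cost, and the distribution of clue reliabilities.

**Theorem 5 (Universal Threshold).** *For every divisible technology, if $P^*\ge0.99$, then a voluntarily funded BB direct mechanism attains the first best.*

*Proof.* Let $p,q$ be the densities of the evidence from effort $\tau$ under $x=\pm1$, so that $1-2G(\tau)=\int\min\{p,q\}$. A standard Cauchy variable $Z$ has characteristic function $\exp(-|\cdot|)$. Hence
$$\min\{p,q\}=\mathbb E\big[p^{(1+iZ)/2}q^{(1-iZ)/2}\big],$$
with the right side read as zero when $pq=0$.

For fixed $Z=z$, the integral of the bracket is multiplicative over independent observations. The Gaussian part contributes $\exp(-\sigma\tau(1+z^2)/2)$. A clue of reliability $a$ contributes $\cos(z\ell_a)/\cosh\ell_a$, where $\ell_a=\frac12\ln\frac a{1-a}$; this is read as zero when $a=1$. Averaging over the Poisson process gives
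$$1-2G(\tau)=\mathbb E\exp(-\tau\Psi(Z)),\qquad \Psi(z)=\frac{\sigma(1+z^2)}2+\int\Big(1-\frac{\cos z\ell_a}{\cosh\ell_a}\Big)\nu(da).\tag{11}$$
Since $0\le1-\cos z\ell\le z^2(\cosh\ell-1)$,
$$0<\Psi(0)\le\Psi(z)\le(1+z^2)\Psi(0).\tag{12}$$
In particular, $G$ is strictly concave and has a positive derivative on $(0,\infty)$.

Take $\tau=\tau^*$ and split it equally. Then $c=WG'(\tau)$ and $K=WG(\tau)/2$. By Corollary 2 and Lemma 1, it suffices to prove $R(\tau)\ge4R(\tau/2)$.

Put $A=\exp(-\tau\Psi(Z)/2)$ and $b=\exp(-\tau\Psi(0)/2)$. By (12), $b^{1+Z^2}\le A\le b$. The upper bound gives $G'(\tau)\le b\,G'(\tau/2)$ and
$$\frac{G(\tau)}{G(\tau/2)}=\frac{1-\mathbb EA^2}{1-\mathbb EA}\ge1+(1-b)\mathbb EA.$$
Consequently,
$$\frac{R(\tau)}{R(\tau/2)}\ge\frac{1+(1-b)\mathbb EA}{b}.\tag{13}$$
This settles the case $b\le1/4$.

Suppose $b>1/4$. The lower bound on $A$ and the purely Gaussian case of (11) give
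$$\mathbb EA^k\ge2\Phi\big(-\sqrt{2k\ln(1/b)}\big),\qquad k=1,2.$$
For $k=2$, we have $\mathbb EA^2=2(1-P^*)\le0.02$. This forces $4\ln(1/b)>2.326^2$, so $b<0.26$. For $k=1$, we get $\mathbb EA\ge2\Phi(-\sqrt{2\ln4})>0.09$. The right side of (13) therefore exceeds $(1+0.74\cdot0.09)/0.26>4$. ∎

Effort need not be divisible, and the evidence need not be symmetric in the two answers.

**Theorem 6 (Repeated Inspection).** *For every repeated-inspection technology there is an $N$ such that, for all $V_H,V_L,c$ with $\tau^*\ge N$, a voluntarily funded BB direct mechanism attains the first best. In particular, this holds for all sufficiently large $W/c$.*

*Proof.* Let $\varepsilon_k=\frac12-G(k)$. Chernoff's theorem [15, Ch. 11] gives $\varepsilon_k=\exp(-\chi k+o(k))$ for some $\chi\in(0,\infty)$.

Let $E_k$ be the conditional entropy of $x$ given $k$ inspections. It lies between $2\varepsilon_k\ln2$ and the binary entropy of $\varepsilon_k$, so it has the same exponent. Writing $Y_j$ for the inspection outcomes, the decrements
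$$\delta_k=E_{k-1}-E_k=\operatorname{Ent}(Y_k\mid Y_1,\dots,Y_{k-1})-\operatorname{Ent}(Y_1\mid x)$$
are nonincreasing, by exchangeability and because conditioning reduces entropy. Thus
$$\delta_k\ge(E_k-E_{2k})/k=\exp(-\chi k+o(k)).$$

Consider the score $(c/\delta_k)\ln\frac{1+xr}2$, with $r$ clipped to the convex hull of the support of $\mu_k$. Effort $j$ earns at most $-(c/\delta_k)E_j-cj$. This bound is maximized at $j=k$, where truthful reporting attains it. The score therefore induces $k$. Full support bounds the logarithm in absolute value by $O(k)$, so its power is at most $c\exp(\chi k+o(k))$.

Let $n=\tau^*$. Comparing $n$ with $n-1$ gives $c\le W\varepsilon_{n-1}$. Split $n$ into $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, and give $H$ the part with the larger $\alpha_m$. Then $K\ge WG(n)/2$, whereas the total power is at most $W\exp(-\chi n/2+o(n))$.

The error terms depend only on the technology. Corollary 2 and Lemma 1 therefore apply for all large $n$. Finally, $\tau^*\to\infty$ as $W/c\to\infty$, because $\varepsilon_k$ is positive and tends to zero. ∎

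## V. Numerical Results

We first use the parameters of [1], namely $a=0.8$, $V_H=2$, and $V_L=1$, and allow the inspection to be repeated at cost $c=0.12$. Welfare with $0,1,\dots,5$ inspections is $1.5$, $2.28$, $2.16$, $2.328$, $2.208$, and about $2.226$. With six or more it is at most $2.28$, so three inspections are efficient. In the no-pool equilibrium, $H$ inspects once, and the payoffs are $1.48$ and $0.8$.

Now let each member contribute $0.1$. Member $L$ names an answer, while $H$ names an answer or abstains. The team follows $H$ unless she abstains, in which case it follows $L$. Table I divides the pool.

**Table I. A first-best allocation of the pool.**

| Report of $H$ | Share of $H$ | Share of $L$ |
|---|---|---|
| Abstains | 0 | 1 |
| Agrees with $L$ | 1/4 | 3/4 |
| Contradicts $L$ | 1 | 0 |

We check the profile in which $L$ inspects once, and $H$ inspects twice and abstains when her results conflict.

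- Before effort costs, $H$ gets $1.5$ by abstaining and $1.91p+0.07$ by naming an answer of posterior probability $p$. Her best payoffs with $0,1,2,3$ inspections are $1.5$, $1.478$, $1.51$, and about $1.421$. With more, she gets at most $1.5$.
- Before effort costs, $L$ gets $0.61+0.41q$ if her answer is correct with probability $q$. She gets $0.815$ with no inspection, $0.818$ with one, and at most $0.78$ with more.

The profile is thus a first-best equilibrium, and both members prefer it to the no-pool equilibrium.

**Observation 1 (Rewarding Disagreement).** *An efficient pool can pay a member most when she contradicts her partner, the event in which OA pays nothing.*

Table II evaluates Theorem 4. In its middle row the first best just becomes attainable.

**Table II. Accuracy with Gaussian evidence and equal valuations.**

| $V/c$ | No pool | Welfare-optimal BB | First best | Most accurate BB |
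|---|---|---|---|---|
| 10 | 86.3% | 89.0% | 92.4% | 89.0% |
| 28.9 | 94.5% | 97.1% | 97.1% | 97.1% |
| 100 | 98.3% | 99.1% | 99.1% | 99.6% |

## VI. Conclusion

A balanced pool cannot increase two members' total deterrence against diluting their evidence. For Gaussian evidence, this single constraint determines when the first best is attainable. With equal valuations, it also determines the optimal balanced welfare and accuracy. In both cases, one round of reports does as well as any mediated protocol.

Some questions remain open. The least accuracy threshold that works for all divisible technologies lies between $P_{\rm high}\approx97.12\%$ and $99\%$, and we have not determined it. For weakly BB mechanisms, Theorem 3 concerns exact attainment and does not bound how closely discarding money can approach the first best. Unique implementation and private valuations are also outside our results.
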